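# Exponential Lifetimes and a Sharp Overlap Threshold for Kinetically Encoded Memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kinetic encoding stores the patterns of a content-addressable memory in its transition rates and leaves the energy independent of them. In the model of Benoist, Peliti and Sartori, a retrieved pattern is lost after a time that does not grow with the number $N$ of units. Here we determine how far this can be improved. We consider random patterns, single-flip dynamics with detailed balance, bare rates between $e^{-Q}$ and $1$, and energy changes of at most $K$ thermal units per flip. No content-free energy keeps the mean overlap a fixed margin above $\tanh^2(K/2)$ beyond an $N$-independent time. Conversely, every smaller overlap can be reached in bounded time and kept for a time exponential in $N$. This construction uses a nonlocal energy, large fixed $Q$, weak cues on an inactive background, and a small extensive load. A pattern-dependent energy can hold overlap $\tanh(K/2)$, so removing content from the energy squares the optimal lasting overlap. Finally, a pairwise inhibitory energy of bounded degree gives exponential lifetimes at any prescribed overlap below one, given three-body rates and sufficiently large fixed couplings and $Q$.

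---

**Introduction.** A Hopfield network retains a retrieved pattern because the pattern has shaped its energy landscape [1]. At small load, each memory is surrounded by a barrier proportional to $N$ [2]. Motivated by kinetic discrimination in biochemistry [3], Benoist, Peliti and Sartori showed that retrieval also works when the patterns enter only the bare transition rates [4]. Their network has extensive capacity, but its memories are transient. With energetic drive $K$ and discrimination barrier $Q$, they estimate a lifetime of order $e^{K+Q}$, however large the network.

Long-lived states that carry no learned content are familiar from coding. They occur in expander Hopfield networks [5], fixed memory scaffolds [6] and parity-check Hamiltonians [7], and storage under Glauber dynamics was posed as a capacity problem in Ref. [8]. Closest to our methods is the work of Tanabe on actively repaired memories [9]. It identifies their capacity with that of a binary symmetric channel, and obtains exponential retention from a dynamics driven by the distance to a code. In that setting, the register is prepared in the correct basin, the rates are independent of the message, and a decoder reads the output. A kinetic memory must find the basin from a cue and display the pattern without a decoder. Its rates, on the other hand, have permanent access to the patterns.

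We show that a content-free energy can raise the lifetime of such a memory from a constant to $e^{\Theta(N)}$, and we find the exact overlap above which this becomes impossible. Complete proofs are given in the Supplemental Material (SM).

**Content-addressable memory.** The state of the network is $\sigma\in\{\pm1\}^N$, with $+1$ called active. The patterns $\xi^1,\dots,\xi^P$ are independent and uniform on $\{\pm1\}^N$. We write $m=\sum_i\sigma_i/N$ for the activity, $m_\mu=\xi^\mu\cdot\sigma/N$ for the overlaps, and $d$ for the Hamming distance. Energies are in units of $k_BT$. In continuous time, unit $i$ flips at rate

$$
k_i(\sigma)=\frac{\omega_i(\sigma)}{1+e^{\Delta_i\mathcal H(\sigma)}},\qquad e^{-Q}\le\omega_i\le1. \tag{1}
$$

Here $\Delta_i\mathcal H$ is the energy change of the flip. The bare rate $\omega_i$ does not depend on $\sigma_i$, so detailed balance holds for $\pi\propto e^{-\mathcal H}$.

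In a *cue of strength $x$*, each unit independently takes its value in $\xi^1$ with probability $x$ and is inactive otherwise. This is the type of cue used in Ref. [4].

Probabilities refer to all sources of randomness together. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is exponentially small in $N$, all parameters other than $N$ and $P$ being fixed.

**Kinetic encoding.** We call $\mathcal H$ *content-free* if it is deterministic or drawn independently of the patterns. It has *drive at most $K$* if $|\Delta_i\mathcal H|\le K$ everywhere. For $K>0$ we set

$$
p=\frac1{1+e^K},\qquad 1-2p=\tanh(K/2).
$$

Reference [4] uses $\mathcal H=KN|m|/2$ and the rule

$$
\omega_i=\begin{cases}1,&h_i\ge0,\\ e^{-Q},&h_i<0,\end{cases} \tag{2}
$$

where $h_i$ is a Hebbian field. For even $N$, this energy is $K$ times the distance to the set of balanced states. Those states are only two flips apart, which lets the network drift among them. Our constructions thin out this set. The remaining wells are dense enough to approximate a random pattern and sparse enough to have extensive barriers. The rates alone select which wells serve as memories.

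**Limit on kinetic stability.** We first bound what any design can achieve.

**Theorem 1.** *Let $\mathcal H$ be content-free with drive at most $K$. Let the initial state and the bare rates in Eq. (1) depend arbitrarily on the patterns and on $\mathcal H$. For all $N$, $P$ and $T>0$,*

$$
\frac1T\int_0^T\mathbb E\,m_1(t)\,dt\le\tanh^2(K/2)+3\sqrt{\frac{e^Q\ln(1+e^K)}{T}}. \tag{3}
$$

In particular, a mean overlap of $\tanh^2(K/2)+\varepsilon$ lasts at most $9e^Q\ln(1+e^K)/\varepsilon^2$, independently of $N$.

The square arises because thermal noise is paid for twice [SM Sec. S2]. Once most of the available free energy is spent, each unit is nearly in equilibrium given the others. It then disagrees with its preferred value with probability at least about $p$. These fluctuations carry entropy, which limits how much the state can reveal about the pattern. The preferred values are functions of the state alone, so they too must be wrong on a fraction of at least about $p$ of the units.

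**Retrieval up to the limit.** To attain the bound, we take

$$
\mathcal H(\sigma)=K\min\{d(\sigma,\mathcal C),\,G(\sigma)\}. \tag{4}
$$

The code $\mathcal C$ is drawn before the patterns, and all its words are ground states. The function $G$ depends only on the activity. It supplies the drive and masks the wells of other words along the retrieval path.

Each pattern is rounded to a nearby word $c^\mu$, its *target*. We use Eq. (2) with the pairwise Hebbian field

$$
h_i=\sum_{j\ne i}J_{ij}\sigma_j,\qquad J_{ij}=\frac1N\sum_{\mu=1}^Pc_i^\mu c_j^\mu. \tag{5}
$$

Overlaps are always measured against the original patterns.

**Theorem 2.** *For every $K>0$ and $0<\varepsilon<1$, there are a random content-free energy of the form (4), with drive at most $K$, and constants $x_0,Q_0,\tau>0$ with the following property. For every $0<x\le x_0$ and $Q\ge Q_0$, there are $\alpha,\gamma>0$ such that, if $P\le\alpha N$, the network with rates given by Eqs. (1), (2) and (5), started from a cue of strength $x$, satisfies w.o.p.*

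$$
m_1(t)\ge\tanh^2(K/2)-\varepsilon\qquad\text{for all }\ \tau\le t\le e^{\gamma N}. \tag{6}
$$

The proof is in SM Sec. S3. The condition $x\le x_0$ limits conflicts between the cue and the target. A stronger cue can be brought into this range by silencing units at random, which requires no knowledge of the pattern.

Theorems 1 and 2 identify $\tanh^2(K/2)$ as a sharp threshold between bounded and exponential lifetimes. The exponential order is also optimal, because every network covered by Theorem 1 forgets within time $e^{O(N)}$ [SM Sec. S2].

If the energy may depend on the pattern, the bound becomes $\tanh(K/2)$, attained for one pattern by $K\,d(\sigma,\xi^1)$. At high accuracy, a content-free energy therefore costs an extra drive of $\ln2$ per flip. The threshold drive for a lasting overlap of $0.99$ is $5.3$ with energetic encoding and $6.0$ with kinetic encoding. The transient plateau of Ref. [4] reaches this overlap at $K\approx4.6$.

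**Extension to pairwise energies.** The energy (4) involves exponentially many words. Exponential lifetimes can also be obtained by replacing the global activity constraint of Ref. [4] with overlapping local ones.

Given a small $\varepsilon>0$, set $\ell=\varepsilon^{-3}$ and $w=\lceil(\frac12+\varepsilon)\ell\rceil$. Take twelve layers of $M=\lfloor N/\ell\rfloor$ pools each. Every unit joins one pool per layer, independently and uniformly. With $n_a(\sigma)$ the number of active units in pool $a$, define

$$
\mathcal H(\sigma)=\frac K{12}\sum_{a:\,|a|\le2\ell}|n_a(\sigma)-w|^z,\qquad z\in\{1,2\}. \tag{7}
$$

For $z=1$, the drive is at most $K$. For $z=2$, Eq. (7) is an Ising energy with thresholds and purely inhibitory pair couplings. Its degree is at most $24\ell$ and its drive at most $4\ell K$. We use Eq. (2) with the three-body field

$$
h_i=\sum_{\mu=1}^Pc_i^\mu\Big(\frac1N\sum_{j\ne i}\xi_j^\mu\sigma_j\Big)^2. \tag{8}
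$$

The target $c^\mu$ is now obtained from $\xi^\mu$ by activating at most $2\varepsilon N$ units so as to minimize the number of pools with $n_a\ne w$. Ties are broken by a fixed rule.

**Theorem 3.** *There is $\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$ and $z\in\{1,2\}$. Let $K,Q\ge30\ln(1/\varepsilon)$, $10\varepsilon\le x\le1$ and $P\le x^2N/20$. The network defined by Eqs. (1), (2), (7) and (8), started from a cue of strength $x$, satisfies w.o.p.*

$$
m_1(t)\ge1-5\varepsilon\qquad\text{for all }\ 13\ln(1/\varepsilon)\le t\le e^{\varepsilon^6N}. \tag{9}
$$

During retrieval the pools are underfilled, so they favor activation as the global constraint does. At the target, almost all pools hold exactly $w$ active units. An activation can then compensate a deactivation only in the pools shared by the two units, which obstructs the drift [SM Sec. S4].

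**Discussion.** The transience found in Ref. [4] is not forced by a content-free energy. With a suitable landscape, the rates select a well in bounded time, and detailed balance keeps the network there for an exponential time. The unavoidable cost is the squaring of the overlap. Neither construction uses hidden units or external driving.

Several limitations remain. Both constructions require an inactive background in the cue, and we give no efficient algorithm for computing the targets. The constants $\alpha$, $\gamma$ and $\varepsilon_0$ are small and unoptimized, so we do not claim the numerical capacities of Ref. [4] or an advantage at the sizes simulated there. Whether an energy of bounded degree can approach $\tanh^2(K/2)$ at every $K$ is left open.

---

# Supplemental Material

We abbreviate $\xi=\xi^1$ and $c=c^1$, and write $S_2(u)=-u\ln u-(1-u)\ln(1-u)$. Symbols introduced in Secs. S2–S4 are local to their section.

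## S1. Elementary tools

**Ideal rates.** Call unit $i$ *fast* if $c_i=+1$ and *slow* otherwise. The *ideal rates* are $\omega_i=1$ for fast units and $\omega_i=e^{-Q}$ for slow units.

With these rates, Eq. (1) can be realized by independent Poisson clocks of rates $\omega_i$. When clock $i$ rings, draw $U$ uniformly in $[0,1]$. Set $\sigma_i=-c_i$ if $U$ is below the Boltzmann probability of that value given the other units, and set $\sigma_i=c_i$ otherwise.

Consider an average over units of bounded quantities, each determined by its own unit's clock and draws and changing only at its rings. On a fixed time interval, this average stays w.o.p. within $o(1)$ of its mean. To see this, apply Hoeffding's inequality on a fine time grid, and again to the number of units that ring between grid points. In such statements, $o(1)$ may be replaced by any fixed positive constant.

**Visits to rare sets.** The total jump rate is at most $N$, so a trajectory visits on average at most $1+Nt$ states by time $t$. We use this for union bounds over visited states. In equilibrium, the flux into a set $B$ equals the flux out of it, which is at most $N\pi(B)$. Hence

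$$
\sum_\sigma\pi(\sigma)\,\mathbb P_\sigma(\text{visit }B\text{ by time }t)\le(1+Nt)\,\pi(B). \tag{S1}
$$

**Random signs.** Let $X$ be the scalar product of a fixed unit vector with a uniform sign vector. Then $\mathbb Ee^{\lambda X}\le e^{\lambda^2/2}$. Averaging over a centered Gaussian $\lambda$ of variance $1/2$ gives

$$
\mathbb Ee^{X^2/4}\le\sqrt2. \tag{S2}
$$

## S2. Theory for the limit on kinetic stability

We prove Theorem 1. The first step is the local stationarity argument of Ref. [10]. The second combines a conditional-entropy estimate, like the one in the converse of Ref. [9], with Shannon's rate–distortion argument [11].

**Local equilibrium.** Condition on $\mathcal H$, which leaves $\xi$ uniform. The bound on the drive gives

$$
\frac1{\pi(\sigma)}\le\sum_{\sigma'}e^{Kd(\sigma,\sigma')}=p^{-N}.
$$

Let $W$ comprise the patterns, the bare rate functions and the initial state. Let $\rho_t$ be the law of $\sigma(t)$ given $W$. With $\sigma_{-i}$ denoting all units except $i$, set

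$$
a_i=\rho_t(\sigma_i=1\mid\sigma_{-i}),\qquad b_i=\pi(\sigma_i=1\mid\sigma_{-i})\in[p,1-p].
$$

The net flux from $\sigma_i=1$ to $\sigma_i=-1$ at fixed $\sigma_{-i}$ is $\rho_t(\sigma_{-i})\,\omega_i(a_i-b_i)$. Therefore

$$
-\frac{d}{dt}D_{\rm KL}(\rho_t\|\pi)=\sum_i\mathbb E_{\rho_t}\,\omega_i\big[\mathrm{kl}(a_i,b_i)+\mathrm{kl}(b_i,a_i)\big],
$$

where $\mathrm{kl}$ is the binary relative entropy. Initially, $D_{\rm KL}\le N\ln(1/p)$.

Now draw $t$ uniformly from $[0,T]$, and put $\sigma=\sigma(t)$ and $Z=(W,t)$. Let $\langle\cdot\rangle$ average over $Z$, $\sigma$ and a uniform index $i$. Integrating in time and using $\omega_i\ge e^{-Q}$ and Pinsker's inequality $\mathrm{kl}(a,b)\ge2(a-b)^2$, we obtain

$$
\langle\mathrm{kl}(a_i,b_i)\rangle\le\delta,\qquad \langle|a_i-b_i|\rangle\le\frac{\sqrt\delta}2,\qquad \delta=\frac{e^Q\ln(1/p)}T. \tag{S3}
$$

**Uncertainty about the pattern.** We have the identity

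$$
S_2(a)=S_2(b)+S_2'(b)(a-b)-\mathrm{kl}(a,b).
$$

On $[p,1-p]$, both $S_2(b)\ge S_2(p)$ and $|S_2'(b)|\le K$ hold. Thus

$$
\langle S_2(a_i)\rangle\ge S_2(p)-K\sqrt\delta/2-\delta. \tag{S4}
$$

Let $S$ denote Shannon entropy. Since $S(\xi)=N\ln2\ge S(\sigma)$, we have $S(\xi\mid\sigma)\ge S(\sigma\mid\xi)$. Since $Z$ determines $\xi$, the chain rule gives

$$
\sum_iS(\xi_i\mid\sigma_{-i})\ge S(\xi\mid\sigma)\ge S(\sigma\mid\xi)\ge S(\sigma\mid Z)\ge\sum_iS(\sigma_i\mid\sigma_{-i},Z).
$$

Put $q_i=\min_{\pm}\mathbb P(\xi_i=\pm1\mid\sigma_{-i})$. The last display reads $\langle S_2(q_i)\rangle\ge\langle S_2(a_i)\rangle$. By concavity, $S_2(q)\le S_2(p)+K(q-p)$. Together with Eq. (S4), this yields

$$
\langle q_i\rangle\ge p-\sqrt\delta/2-\delta/K. \tag{S5}
$$

**Bound on the overlap.** Because the energy is content-free, $b_i$ is a function of $\sigma_{-i}$ alone. Moreover, $|2b_i-1|\le1-2p$ and $|\mathbb E(\xi_i\mid\sigma_{-i})|=1-2q_i$. Hence

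$$
\begin{aligned}
\langle\xi_i\sigma_i\rangle=\langle\xi_i(2a_i-1)\rangle
&\le\langle\xi_i(2b_i-1)\rangle+\sqrt\delta\\
&\le(1-2p)\langle1-2q_i\rangle+\sqrt\delta\\
&\le(1-2p)^2+2\sqrt\delta+\delta.
\end{aligned}
$$

The last step uses Eq. (S5) and $1-2p\le\min\{1,K/2\}$. This proves Eq. (3) for $\delta\le1$. For $\delta>1$ it is trivial. ∎

**Two complements.** If $\mathcal H$ depends on the patterns, include it in $W$. Equation (S3) still holds and bounds the time-averaged mean overlap by $\tanh(K/2)+\sqrt\delta$.

For the upper bound on lifetimes, note that all rates are at least $pe^{-Q}$ and that $\pi_{\max}/\pi_{\min}\le e^{KN}$. The hypercube Laplacian has spectral gap $2$, so comparison of Dirichlet forms and variances gives a gap of at least $2pe^{-Q-KN}$. For a content-free energy, the equilibrium overlap averages to zero over $\xi$. Thus

$$
|\mathbb Em_1(t)|\le p^{-N/2}\exp(-2pe^{-Q-KN}t).
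$$

## S3. Theory for retrieval up to the limit

We prove Theorem 2. We first keep only the target's well and use ideal rates. We then restore the Hebbian rates and, last, the other wells.

**Model definition.** Choose $0<g\le\varepsilon/16$ with $p+4g<1/2$, and let $r_j=p+jg$ for $j=1,\dots,4$. Then

$$
(1-2p)(1-2r_4)\ge(1-2p)^2-\varepsilon/2. \tag{S6}
$$

Choose $\kappa\in(0,1)$ so small that $p'=1/(1+e^{(1-\kappa)K})<r_1$. Set

$$
\eta=\min\Big\{\frac{\kappa g}3,\frac{r_1-p'}8,\frac\varepsilon{10}\Big\},\quad T_1=\ln\frac1\eta,\quad \tau=2T_1,\quad x_0=\frac\eta3,\quad Q_0=\ln\frac{3T_1}\eta.
$$

Note that $\eta<1/16$. With $s=-m/2$, define

$$
L(s)=(1-\kappa)s+\kappa r_2,\qquad G=N\max\{r_1,L(s)\}.
$$

Let $v=\exp[-N(\ln2-S_2(r_4))+O(\ln N)]$ be the probability that a uniform word lies within distance $r_4N$ of a given state. Draw $N$ lists, each containing $\lceil N/v\rceil$ independent uniform words. The code $\mathcal C$ consists of all drawn words with $|m|\le\eta$. A flip changes both $G$ and $d(\sigma,\mathcal C)$ by at most one, so the energy (4) has drive at most $K$.

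For $\mu\le P\le N$, let $c^\mu$ be the word of list $\mu$ nearest to $\xi^\mu$, taking the first in case of a tie. The targets are independent and, by sign symmetry, uniform. Each lies farther than $r_4N$ from its pattern with probability at most $e^{-N}$. Thus, w.o.p.,

$$
\max_\mu d(c^\mu,\xi^\mu)\le r_4N,\qquad |m(c)|,\ |m(\xi)|,\ \max_{\mu>1}\frac{|c\cdot c^\mu|}N=o(1). \tag{S7}
$$

In particular, $c\in\mathcal C$.

**Retrieval with ideal rates.** The *ideal process* starts from the cue and has ideal rates and energy

$$
\mathcal H_c=K\min\{d(\sigma,c),G\}.
$$

Put $\theta=x(1-2r_4)/4$. We claim that, for each fixed $T\ge\tau$, it satisfies w.o.p.

- (i) $c\cdot\sigma(t)\ge3\theta N$ on $[0,T]$;
- (ii) $d(\sigma(t),c)\le r_1N-1$ on $[T_1,T]$;
- (iii) $m_1(t)\ge(1-2p)^2-\varepsilon$ on $[\tau,T]$;
- (iv) $d(\sigma(t),c^\mu)\ge r_4N$ for all $\mu>1$ on $[0,T]$.

Let $Nf_-$ count the inactive fast units and $Nf_+$ the active slow units. Then

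$$
d(\sigma,c)/N=f_-+f_+=s+2f_++m(c)/2.
$$

Consider states with $f_+\le\eta$, for which $d(\sigma,c)/N\le s+\kappa g$. If $L(s)<r_1$, then $s<r_1$, and so $L(s)=s+\kappa(r_2-s)>d(\sigma,c)/N$. It follows that $\mathcal H_c=K\min\{d(\sigma,c),NL(s)\}$ on all these states. Activating a fast unit leaves $f_+$ unchanged and therefore lowers the energy by at least $(1-\kappa)K$. A fast unit is thus set active at every ring with $U\ge p'$.

On $[0,T_1]$, counting the rings of slow units gives w.o.p.

$$
f_+(t)\le f_+(0)+e^{-Q}t+o(1)\le2\eta/3+o(1).
$$

The preceding observation therefore applies, and gives

$$
f_-(t)\le f_-(0)-\big(f_-(0)-p'/2\big)(1-e^{-t})+o(1).
$$

Since $f_-(0)\ge1/2-x-o(1)$, we have $f_-(0)-p'/2\ge1/5$. Also $(1-e^{-t})/5\ge e^{-Q}t$ on $[0,T_1]$, by concavity and the values at the endpoints. Hence $f_-+f_+$ never exceeds its initial value by more than $o(1)$. Initially,

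$$
c\cdot\sigma/N=x\,c\cdot\xi/N+o(1)\ge4\theta-o(1).
$$

This proves (i) up to time $T_1$, when $f_-\le p'/2+\eta$ and $f_+\le\eta$.

As long as $d(\sigma,c)\le r_1N-1$, the rates are those of the energy $Kd(\sigma,c)$. Under that energy the units are independent, and each ring sets $\sigma_i=c_i$ with probability $1-p$. Starting this independent dynamics at $T_1$, we get w.o.p. on $[T_1,T]$

$$
f_-+f_+\le(p'/2+\eta)+(p/2+\eta)+o(1)\le r_1-6\eta+o(1).
$$

The two dynamics therefore coincide, which proves (ii) and the rest of (i).

For (iii), condition on the state at $T_1$ and take $t\ge2T_1$. The mean of a fast unit is within $2\eta$ of $(1-2p)c_i$. A slow unit that was inactive at $T_1$ has mean $u_tc_i$, with a common $u_t\in[1-2p,1]$. At most $\eta N$ other units remain. Furthermore,

$$
\frac1N\sum_{i:\,c_i=\pm1}c_i\xi_i=\frac12\Big(\frac{c\cdot\xi}N\pm m(\xi)\Big)\ge\frac{1-2r_4}2-o(1).
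$$

Thus $m_1(t)\ge(1-2p)(1-2r_4)-4\eta-o(1)$, and (iii) follows from Eq. (S6).

Finally, the ideal trajectory is independent of the other targets. Hoeffding's inequality and a union bound over visited states and targets give (iv).

**Trapping with arbitrary rates.** Fix patterns and targets satisfying Eq. (S7). Consider the *single-well process*, with energy $Kd(\sigma,c)$ and any bare rates allowed by Eq. (1). Its equilibrium law $\pi_c$ is the product measure with error probability $p$.

Let $B$ be the set of states that violate an inequality in (ii)–(iv). Equations (S6) and (S7) and Hoeffding's inequality give $\pi_c(B)\le e^{-8\gamma_1N}$, where $\gamma_1>0$ depends only on $K$ and $\varepsilon$.

We use the following facts from Ref. [12] (Theorem A.2, Lemma 3.2 and Theorem 3.5). When all bare rates equal one, the Dirichlet form satisfies $\mathcal E(f,f)\ge\lambda_0\,\mathrm{Ent}_{\pi_c}(f^2)$ with $\lambda_0=(1-2p)/K$. A finite reversible chain satisfying this inequality with constant $\lambda$ has a semigroup obeying

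$$
\|\mathsf P_tf\|_q\le\|f\|_2\qquad\text{for }\ 2\le q\le1+e^{4\lambda t}.
$$

Since $\omega_i\ge e^{-Q}$, we may take $\lambda=e^{-Q}\lambda_0$.

Let $f(\sigma)$ be the probability of visiting $B$ from $\sigma$ within time $e^{2\gamma_1N}$. By Eq. (S1),

$$
\|f\|_2^2\le\pi_c(f)\le2Ne^{-6\gamma_1N}.
$$

Choose $q\ge2$ with $\ln(1/p)/q\le\gamma_1$, and then $T_2\ge T_1$ with $1+e^{4\lambda T_2}\ge q$. Since $\pi_c(\sigma)\ge p^N$, every initial state satisfies

$$
\mathsf P_{T_2}f(\sigma)\le p^{-N/q}\|\mathsf P_{T_2}f\|_q\le\sqrt{2N}\,e^{-2\gamma_1N}. \tag{S8}
$$

From any start, the single-well process thus avoids $B$ w.o.p. throughout $[T_2,T_2+e^{2\gamma_1N}]$. We now fix $T=T_1+T_2$.

**Crosstalk at extensive load.** The *auxiliary process* starts from the cue and has energy $\mathcal H_c$ and the Hebbian rates of Eqs. (2) and (5). Its field is

$$
h_i=c_i\frac{c\cdot\sigma}N+\chi_i-\frac PN\sigma_i,\qquad \chi_i=\frac1N\sum_{\mu>1}c_i^\mu\,(c^\mu\cdot\sigma).
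$$

Let $P\le\alpha N$ with $\alpha\le\theta$. Under (i), a Hebbian rate can differ from the ideal one only if $|\chi_i|\ge\theta$.

Fix $\sigma$ and let $n=\lceil\alpha N\rceil$. If more than $\alpha N$ units have $|\chi_i|\ge\theta$, then some $y\in\{0,\pm1\}^N$ with $n$ nonzero entries satisfies $y\cdot\chi\ge\theta n$. With $X_\mu=y\cdot c^\mu/\sqrt n$ and $Y_\mu=\sigma\cdot c^\mu/\sqrt N$, this implies

$$
\sum_{\mu>1}X_\mu Y_\mu\ge\theta\sqrt\alpha\,N.
$$

By Eq. (S2), $\mathbb Ee^{X_\mu Y_\mu/4}\le\frac12\mathbb E(e^{X_\mu^2/4}+e^{Y_\mu^2/4})\le\sqrt2$. The probability that such a $y$ exists is therefore at most

$$
(2eN/n)^n\,2^{P/2}\,e^{-\theta\sqrt\alpha N/4}\le e^{-\theta\sqrt\alpha N/5} \tag{S9}
$$

for small $\alpha$ and large $N$.

Let $\vartheta$ be the first time at which more than $\alpha N$ Hebbian rates differ from the ideal ones. Let $A$ be the event that $\vartheta\le T$ or that one of (i)–(iv) fails. For the ideal process, a union bound over visited states gives

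$$
\mathbb P_{\rm id}(A)\le e^{-\gamma_2N}+(1+NT)e^{-\theta\sqrt\alpha N/5},
$$

where $\gamma_2>0$ does not depend on $\alpha$.

Given the patterns and targets, $A$ is determined by the path up to time $\min\{\vartheta,T\}$. Let $\Lambda$ be the likelihood ratio of the auxiliary process to the ideal process on this stopped path. By the likelihood formula for jump processes, $\Lambda^2$ is a mean-one martingale multiplied by

$$
\exp\int_0^{\min\{\vartheta,T\}}\sum_i\frac{(k_i-k_i^{\rm id})^2}{k_i^{\rm id}}\,dt.
$$

Before $\vartheta$, at most $\alpha N$ terms are nonzero, and each is at most $e^Q$. The Cauchy–Schwarz inequality then gives

$$
\mathbb P_{\rm aux}(A)^2\le e^{\alpha e^QTN}\,\mathbb P_{\rm id}(A).
$$

Choose $\alpha$ so small that also $\alpha e^QT<\min\{\gamma_2,\theta\sqrt\alpha/5\}$. The auxiliary process then satisfies (i)–(iv) w.o.p.

From time $T_1$, couple it to the single-well process with the same Hebbian rates. The two agree until the inequality in (ii) first fails. By Eq. (S8), properties (ii)–(iv) therefore extend w.o.p. up to time $e^{2\gamma_1N}$.

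**Remaining wells.** Let $c'\in\mathcal C$. We claim that

$$
d(\sigma,c')\ge r_3N\quad\Longrightarrow\quad d(\sigma,c')\ge G(\sigma). \tag{S10}
$$

If $s\le r_3$, this holds because $G\le r_3N$. If $s>r_3$, comparing activities gives

$$
d(\sigma,c')/N\ge s-\eta/2\ge s-\kappa(s-r_2)=G/N.
$$

By (iv), the other targets lie at distance at least $r_3N$ from the auxiliary trajectory and its neighbors.

It remains to treat the words that are not targets. Condition on the patterns, the targets and their positions in the lists, subject to Eq. (S7). These words are then independent of the auxiliary trajectory. Each is uniform conditioned on an event of probability at least $1-v\ge1/2$. The probability that one of them lies within $r_3N$ of a given state is thus at most

$$
2N\lceil N/v\rceil\,e^{-N(\ln2-S_2(r_3))}=e^{-N[S_2(r_4)-S_2(r_3)]+O(\ln N)}.
$$

Take $0<\gamma<\min\{2\gamma_1,S_2(r_4)-S_2(r_3)\}$, and apply a union bound over the states visited by time $e^{\gamma N}$ and their neighbors. By Eq. (S10), w.o.p. $\mathcal H=\mathcal H_c$ at all these states. The true and auxiliary processes can therefore be coupled to agree w.o.p. up to that time, and (iii) gives Eq. (6). ∎

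## S4. Variant with inhibitory pools

We prove Theorem 3. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We take $\varepsilon$ small first and then $N$ large. A pool is *balanced* in a state if $n_a=w$. The *address* of a unit is the list of its twelve pools, a uniform element of $\mathcal X=\{1,\dots,M\}^{12}$.

**Exceptional pools.** Call a pool *oversized* if $|a|>2\ell$, and *irregular* if $|n_a(\xi)-\ell/2|>\varepsilon\ell/2$. By Chernoff's bound, each event has probability $e^{-\Omega(1/\varepsilon)}$.

Consider the number of units in oversized pools, and the sum $\sum_{a\ \rm irregular}(w+n_a(\xi))$. Both have mean at most $Ne^{-\Omega(1/\varepsilon)}$. Both change by $O(\ell)$ when the address and pattern value of one unit change. By the bounded differences inequality, both are w.o.p. at most $\varepsilon^{16}N$. Also, the number $n(\xi)$ of active units of $\xi$ is w.o.p. within $\varepsilon^{16}N$ of $N/2$.

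**Existence of a nearly balanced target.** We claim that w.o.p.

$$
c\ \text{has only}\ O(\varepsilon^{16}N)\ \text{unbalanced pools}. \tag{S11}
$$

The proof uses the minimal-fragment argument of Park and Pham [13], applied to a spread measure in the sense of Ref. [14].

Condition on $\xi$ and the addresses of its active units, subject to the above bounds on $n(\xi)$ and on the irregular pools. The addresses of the inactive units remain independent and uniform.

Give each regular pool $w-n_a(\xi)\in[0,2\varepsilon\ell]$ *vacancies*. In every layer, their total is within $\varepsilon^{16}N$ of $wM-n(\xi)=(\varepsilon+O(\varepsilon^3))N$. Discard $O(\varepsilon^{16}N)$ vacancies so that all layers have the same number $k\in[\varepsilon N/2,2\varepsilon N]$. No pool has more than $2\varepsilon\ell\le4k/M$ vacancies.

Match the vacancies of the first layer to those of each other layer by independent uniform bijections. This produces $k$ twelve-tuples, each with an address. Any $j\le k$ specified distinct addresses all occur with probability at most

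$$
\Big(\frac{4k}M\Big)^{12j}\Big(\frac{(k-j)!}{k!}\Big)^{11}\le q^j,\qquad q=\frac{4^{12}e^{11}k}{M^{12}},
$$

where we used $k!/(k-j)!\ge(k/e)^j$. Some address is repeated with probability at most $k^2(2\varepsilon\ell/(k-1))^{11}=o(1)$. Dropping those outcomes gives a measure $\nu$ of mass at least $1/2$ on $k$-element subsets of $\mathcal X$, with

$$
\nu\{A:A\supseteq F\}\le q^{|F|}\qquad\text{for all }F\subseteq\mathcal X. \tag{S12}
$$

We now describe a halving step for any measure that satisfies Eq. (S12) and is supported on sets of size at most $b$. Let $W$ contain each address independently with probability $16q$. For $A$ in the support, let $F(A)$ be a smallest set of the form $A'\setminus W$, where $A'$ is in the support and $A'\subseteq A\cup W$. Note that $F(A)\subseteq A$. Then

$$
\mathbb E\,\nu\{A:|F(A)|>b/2\}\le2^{-b}. \tag{S13}
$$

Indeed, by Eq. (S12), the left side is at most

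$$
\sum_{(W,F)}\mathbb P(W)\,q^{|F|}\le4^{-b}\sum_{(W,F)}\mathbb P(W\cup F).
$$

Here the sums run over pairs with $|F|>b/2$ and $F=F(A)$ for some $A$, and $\mathbb P(Y)$ is the probability that the random set equals $Y$.

Each union $Y=W\cup F$ contains a member of the support. Fix one such member $A_Y$, depending only on $Y$. We have $A_Y\subseteq A\cup W$ and $A_Y\setminus W\subseteq F$, so minimality forces $F=A_Y\setminus W\subseteq A_Y$. Since $W=Y\setminus F$, at most $2^b$ pairs give the same $Y$. This proves Eq. (S13).

Discard the sets with $|F(A)|>b/2$, and take the image of the remaining measure under $A\mapsto F(A)$. The image still satisfies Eq. (S12). By Markov's inequality, the lost mass exceeds $2^{-b/2}$ with probability at most $2^{-b/2}$.

Perform this step $R=\lceil16\log_2(1/\varepsilon)\rceil$ times, with independent sets $W$ and $b=k,k/2,\dots$. Each $b$ is proportional to $N$, so w.o.p. positive mass survives. The union of the sets $W$ then contains all but at most $\varepsilon^{16}N$ addresses of some member of the original support.

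This union includes addresses independently, each with probability at most

$$
16Rq=O(\varepsilon\ln(1/\varepsilon))\,\frac N{M^{12}}\le\frac N{5M^{12}}.
$$

There are at least $N/3$ inactive units. Their addresses w.o.p. contain a uniform sample of Poisson size with mean $N/4$. Such a sample includes addresses independently with probability $1-e^{-N/(4M^{12})}\ge N/(5M^{12})$. We may therefore couple the union to lie w.o.p. among the addresses of inactive units.

Activate one inactive unit at each covered address of the member found above. This uses at most $2\varepsilon N$ units, overfills no regular pool, and fills all but $O(\varepsilon^{16}N)$ vacancies. By definition the target does at least as well, which proves Eq. (S11).

**Energy barrier.** We use the unique-neighbor argument for expander codes [7,15]. Put $\rho=\lceil\varepsilon^6N\rceil$. For a fixed set of $\rho$ units, reveal its $12\rho$ pool memberships in turn. Each falls in a previously met pool with conditional probability at most $\rho/M\le2\varepsilon^3$. The probability that some set of $\rho$ units has at least $3\rho$ such repetitions is at most

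$$
(e/\varepsilon^6)^\rho\,2^{12\rho}\,(2\varepsilon^3)^{3\rho}=(2^{15}e\,\varepsilon^3)^\rho.
$$

Thus, w.o.p., every such set meets at least $6\rho$ pools exactly once. By Eq. (S11) and the bound on oversized pools, at least $5\rho$ of these are balanced in $c$ and appear in Eq. (7). Flipping the set unbalances each of them. Hence

$$
d(\sigma,c)=\rho\quad\Longrightarrow\quad\mathcal H(\sigma)\ge5K\rho/12. \tag{S14}
$$

**Retrieval.** Run the network with ideal rates until $\tau=13\ln(1/\varepsilon)$. We have $p,e^{-Q}\le\varepsilon^{30}$ and $e^{-\tau}=\varepsilon^{13}$. Therefore, w.o.p., during this time:

- at most $\varepsilon^{16}N$ slow units ring;
- at most $\varepsilon^{13}N$ units ever draw $U<p$;
- at most $2\varepsilon^{13}N$ fast units never ring.

Call a pool *spoiled* if it is oversized, is unbalanced in $c$, or contains a slow unit that rings. Spoiled pools contain $O(\varepsilon^{13}N)$ units in total.

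All slow units start inactive, because a unit active in the cue is active in $\xi$ and hence in $c$. In an unspoiled pool, only the $w$ fast units can therefore be active before time $\tau$. For a fast unit with no spoiled pool, activation lowers each of its twelve terms $|n_a-w|^z$ by at least one, and so lowers $\mathcal H$ by at least $K$. Such a unit is set active at every ring with $U\ge p$. It follows that

$$
d(\sigma(\tau),c)=O(\varepsilon^{13}N). \tag{S15}
$$

For the same reason, all but $O(\varepsilon^{13}N)$ initially active units stay active. At most $(2\varepsilon+\varepsilon^{16})N$ units inactive in $\xi$ ever activate. Since $m_1(0)=x+o(1)$, we obtain $m_1(t)\ge x-5\varepsilon\ge x/2$ on $[0,\tau]$.

This trajectory is independent of the other patterns. For a fixed state, Eq. (S2) gives

$$
\mathbb P\Big(\sum_{\mu>1}m_\mu^2\ge\frac{x^2}{10}\Big)\le2^{P/2}e^{-x^2N/40}\le e^{-(1-\ln2)x^2N/40}.
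$$

By a union bound, w.o.p. the sum stays below $x^2/10$ up to time $\tau$. The terms $\mu>1$ in Eq. (8) then total at most $x^2/5+2P/N^2$ in absolute value. The term $\mu=1$ has the sign of $c_i$ and magnitude at least $(x/2-1/N)^2$, which is larger. All rates are therefore ideal along this trajectory, and Eq. (S15) holds w.o.p. for the true network.

**Lifetime.** By Eqs. (S11) and (S15), the state $\sigma^*=\sigma(\tau)$ has $O(\varepsilon^{13}N)$ unbalanced pools. Each contributes at most $K(2\ell)^2/12$ to the energy, so

$$
\mathcal H(\sigma^*)=O(K\varepsilon^7N)\le K\rho/12.
$$

Let $B$ be the sphere of radius $\rho$ around $c$. By Eq. (S14) and $K\ge30\ln(1/\varepsilon)$,

$$
\frac{\pi(B)}{\pi(\sigma^*)}\le(e/\varepsilon^6)^\rho\,e^{-K\rho/3}\le(e\varepsilon^4)^\rho.
$$

Equation (S1) holds whatever the bare rates. It bounds the probability of reaching $B$ from $\sigma^*$ within time $e^\rho$ by $(1+Ne^\rho)(e\varepsilon^4)^\rho$, which is exponentially small.

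Until it reaches $B$, the network stays within distance $\rho$ of $c$, and hence within $\rho+2\varepsilon N$ of $\xi$. This gives $m_1\ge1-4\varepsilon-2\rho/N\ge1-5\varepsilon$, which is Eq. (9). ∎
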